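\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Optimal Event-triggering for Distributed Estimation: The Exact Recovery Time on Every Network With Individual Communication Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast a network of strongly consistent estimators can recover after the unknown parameter jumps. The network is any strongly connected directed graph, the noises may be dependent across agents, and each agent $i$ has its own budget of $t^{1-\gamma_i+o(1)}$ transmissions by time $t$. First, we propose an event-triggered scheme in which an agent transmits when its measurements, its received messages and the silence of its neighbors together prove that the recent data of the network are improbable. The scheme does not use the noise distribution. Then, we show that it recovers from a jump at time $\nu$ within $(w^*+o(1))\log\nu$ steps, and that no protocol achieves a smaller constant for any jump or any noise distribution. The constant $w^*$ is given by a recursion of Kullback--Leibler constraints with one level per agent. Furthermore, we reduce the recursion to a cut formula for independent noises. For correlated Gaussian noises, we prove that every level can be necessary and that computing $w^*$ is NP-hard. Finally, we evaluate the results on a four-agent example.
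\end{abstract}

\section{Introduction}
Sensor networks often spend long periods estimating a quantity that rarely changes. To save energy, the agents should communicate less and less while the quantity stays constant. To remain useful, they should correct their estimates quickly when it moves.

The first requirement has been studied extensively. Starting from the consensus+innovations estimator of \cite{KM}, He, Liu, Wu and Johansson \cite{HLWJ} gave each agent its own decaying triggering threshold. They established strong consistency under collective observability and spatially correlated noises, and gave conditions under which the intervals between transmissions diverge. The decay of the communication rate is quantified for directed graphs in \cite{HXWJ}. Polynomially decaying rates are also obtained with random schedules in \cite{SJK} and with binary messages in \cite{KLZZ}. These works analyze particular algorithms for a parameter that never moves. For such a parameter, however, no trigger is needed: pooling the running sums at $O(\log^2t)$ predetermined instants already matches centralized least squares. What a trigger adds is the ability to react, and the above results do not say how much of this ability can survive a decaying communication rate.

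The second requirement belongs to quickest change detection, whose centralized limit is classical \cite{Lorden,Lai}. The closest results to ours are \cite{Mei,FM,BV,RJSS}, where the centralized delay is attained asymptotically with few or short messages. They concern independent sensors with known distributions, each linked directly to a fusion center. In a multi-hop network with unequal budgets, two new difficulties arise. An agent can relay evidence only if its own budget permits. Moreover, with dependent noises an agent can learn from a neighbor that says nothing, and the meaning of that silence depends on the silence of others.

In this paper, we solve the problem for the measurement model of \cite{HLWJ}. The contributions are threefold. First, we find the optimal recovery time, including its leading constant, for every strongly connected graph, every vector of budget exponents and every noise distribution with finite variance (Theorems \ref{thm_upper} and \ref{thm_lower}). The lower bound covers all interactive, randomized protocols with messages of unlimited size. Second, one scheme attains this limit for all jumps and all noise distributions at once, and it matches centralized least squares when no jump occurs (Theorem \ref{thm_static}). Third, we determine the role of silence (Theorems \ref{thm_cut} and \ref{thm_silence}). Inference from silence does not improve the constant if the noises are independent or the budgets are equal. For any other positive budget exponents, on any such graph, it improves the constant in some Gaussian model. With $N$ agents, the $N$th level of inference can gain an arbitrarily large factor over the first $N-1$.

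Several ideas come from earlier work. Protocols that act on what an agent knows originate in distributed computing \cite{HM,MT}, and informative silence is studied in \cite{GM,NT}. Our score is a smoothed form of Hoeffding's statistic \cite{Hoeffding}. Lemma \ref{lem_change} adapts the change of measure in \cite{Lai}. Minimizing a divergence under marginal constraints is familiar from zero-rate hypothesis testing \cite{SP}.

Section II formulates the problem. Section III presents the scheme, its analysis and the matching lower bound. Section IV works out an example, and Section V concludes.

\subsection{Notations}
Logarithms are natural, $\norm{\cdot}$ is the Euclidean norm, and $e_j$ is the $j$th unit vector. For a set $R$ of agents, $z_R$ is the part of an array $z$ that belongs to $R$, and $Q_R$ is the corresponding marginal of a law $Q$. The Kullback--Leibler divergence is $D(Q\|P)\in[0,\infty]$. Convergence of laws means weak convergence. We set $\sup\emptyset=0$, $0/0=0$, $a/\infty=0$, and $a/0=\infty$ for $a>0$.

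\section{Preliminaries and Problem Formulation}
This section collects the facts we use about graphs and divergences, and then states the problem.

\subsection{Graph and Divergence Preliminaries}
The network is a directed graph $\mathcal G=(\cV,\mathcal E)$ with $N\geq2$ agents. If $j\to i$ is an edge, then $i$ hears the broadcasts of $j$, and $j$ is an in-neighbor of $i$. For $R\subseteq\cV$, let $\partial R$ be the set of agents outside $R$ that have an edge into $R$.

For $u\in\cV$ and $U\subseteq\cV$, let $R_u(U)$ consist of $u$ and all agents that have a path to $u$ whose vertices other than $u$ lie outside $U$. This is the smallest set $R\ni u$ with $\partial R\subseteq U$. If $\mathcal G$ is strongly connected, then
\begin{equation}\label{eq_cover}
R_u(\emptyset)=\cV,\qquad \bigcup_{u\in U}R_u(U)=\cV\quad\text{for }U\neq\emptyset.
\end{equation}
For the second identity, follow a path from any agent until it first meets $U$.

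\begin{lemma}[\cite{CT,DE}]\label{lem_KL}
1) If $\hat Q$ is the empirical law of $\ell$ independent samples from a law $P$ on a finite set $\mathcal X$, then $\Pro(\ell D(\hat Q\|P)>b)\leq(\ell+1)^{|\mathcal X|}e^{-b}$.

2) On laws on $\mathbb R^m$, the divergence is jointly lower semicontinuous and does not increase under measurable maps. In particular, $Q(A)\log(1/P(A))\leq D(Q\|P)+\log2$ for every Borel set $A$.
\end{lemma}

\subsection{Problem Setup}
A parameter $\theta\in\mathbb R^n$ is observed through
\begin{equation}\label{eq_model}
y_i(t)=H_i\theta+v_i(t),\qquad i\in\cV,\quad t=1,2,\dots
\end{equation}
Let $Y(t)\in\mathbb R^m$ be the stacked measurement and $P_\theta$ its law. We make three assumptions throughout.

\begin{assumption}
The graph $\mathcal G$ is strongly connected.
\end{assumption}
\begin{assumption}
The matrix $G=\sum_iH_i^TH_i$ is invertible.
\end{assumption}
\begin{assumption}
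The stacked noises are independent and identically distributed (i.i.d.) over time, with mean zero and finite covariance $\Sigma$. Their dependence across agents is arbitrary.
\end{assumption}

The centralized least squares estimate is $\hat\theta(t)=G^{-1}\sum_iH_i^T\frac1t\sum_{s\leq t}y_i(s)$.

In a \emph{protocol}, at each time $t$ agent $i$ outputs an estimate $x_i(t)$ and either broadcasts a message or stays silent. These actions are measurable functions of $y_i(1),\dots,y_i(t)$, of the messages and silences of its in-neighbors up to time $t-1$, and of a common random seed independent of the data. Let $K_i(t)$ be the number of broadcasts of agent $i$ up to time $t$.

Fix $\theta$, put $P=P_\theta$, and let $\Pro$ be the probability under \eqref{eq_model}. Fix also budget exponents $\gamma_1,\dots,\gamma_N\in[0,1]$.

\begin{definition}[Admissible Protocol]
A protocol is admissible if, $\Pro$-almost surely, $x_i(t)\to\theta$ and $K_i(t)\leq t^{1-\gamma_i+o(1)}$ for all $i\in\cV$.
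\end{definition}

For any law $Q$, let $\Pro_{\nu,Q}$ be the probability under which the $Y(t)$ are independent, with law $P$ for $t\leq\nu$ and law $Q$ for $t>\nu$. A jump of the parameter to $\theta'\neq\theta$ corresponds to $Q=P':=P_{\theta'}$. For a fixed $\varepsilon\in(0,\norm{\theta'-\theta})$, the \emph{recovery time} of agent $i$ is
\[
\tau_i=\inf\{s\geq0:\ \norm{x_i(t)-\theta'}\leq\varepsilon\text{ for all }t\geq\nu+s\}.
\]
We write $I(R)=D(P'_R\|P_R)$ for the information that the agents in $R$ have about the jump.

We address three questions. 1) What is the smallest recovery time of an admissible protocol? 2) Which triggering rule attains it? 3) How does it depend on the graph, the budgets and the dependence between the noises?

\section{Main results}
We first describe the scheme and bound its recovery time. We then prove that the bound cannot be improved, and study the resulting constant.

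\subsection{Event-triggered communication scheme}
The scheme runs in \emph{phases}, which all agents start together. Within a phase, time is counted by $s=1,2,\dots$, the symbol $Y(s)$ denotes the $s$th measurement of the phase, and nothing from earlier phases is used. Two activities run in parallel. Messages that fall on the same instant are merged into one broadcast.

\emph{1) Refreshes.} Let $s_p=\lceil e^{\sqrt p}\rceil$ for $p\geq1$. At time $s_p$, each agent $j$ forms the record $\big(y_j(s_p),\sum_{s\leq s_p}y_j(s)\big)$. For $N$ steps, all agents broadcast the records of this refresh that they hold, after which everyone holds all of them. Let $p(s)$ be the number of indices $p$ with $s_p+N\leq s$. At time $s$, every agent outputs
\begin{equation}\label{eq_estimator}
G^{-1}\sum_jH_j^T\frac1{s_p}\sum_{s'\leq s_p}y_j(s'),\qquad p=p(s),
\end{equation}
or zero if $p(s)=0$. Note that $p(s)\leq\log^2s$, that $p(s)/\log^2s\to1$, and that $s_{p(s)}/s\to1$.

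The refreshes also provide a common estimate of the measurement law. Fix coordinatewise quantizers $\pi_p$ from $\mathbb R^m$ onto grids $\mathcal X_p\subset\mathbb R^m$ with $|\mathcal X_p|\leq p^{1/4}$, converging to the identity uniformly on compact sets. Let $\hat P_p$ be the empirical law of $\pi_p(Y(s_1)),\dots,\pi_p(Y(s_p))$, and define the smoothed law
\[
\tilde P_p(a)=\frac{\hat P_p(a)+p^{-1/3}}{c_p}\quad(a\in\mathcal X_p),\qquad c_p=1+|\mathcal X_p|p^{-1/3}\to1.
\]

\emph{2) Conferences.} Put $r_k=k(N+1)^2$ and $L=r_N+N$. A conference is an exchange of $L$ rounds, one per time step. One begins at every multiple $s\geq\bar s$ of $L$, where $\bar s$ depends only on $N$ and is fixed in the proof of Theorem \ref{thm_static}. With $p=p(s)$, the conference concerns the array
\[
z=\big(\pi_p(Y(s)),\pi_p(Y(s-1)),\dots,\pi_p(Y(s-p+1))\big)\in\Omega:=\mathcal X_p^{\,p},
\]
of which agent $i$ holds only its own part $z_i$. For any $z\in\Omega$, let $\hat Q_{z,\ell}$ be the empirical law of its first $\ell$ entries, and define the score
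\begin{equation}\label{eq_score}
S(z)=\max_{1\leq\ell\leq p}\ \ell\big(D(\hat Q_{z,\ell}\|\tilde P_p)-\log c_p\big).
\end{equation}
All agents know the function $S$. Let $b(g)=g\log s+(\log s)^{2/3}$. The threshold of agent $i$ is $b_i=b(\gamma_i)$ if $\gamma_i>0$, and $b_i=-\infty$ if $\gamma_i=0$.

The \emph{view} $\phi_i^r(z)$ of agent $i$ after round $r$ is defined for all $z\in\Omega$ by induction, starting from $\phi_i^0(z)=z_i$. In round $r$, agent $i$ sends $\phi_i^{r-1}(z)$ if the triggering event
\begin{equation}\label{eq_event}
\min\big\{S(z'):\ z'\in\Omega,\ \phi_i^{r-1}(z')=\phi_i^{r-1}(z)\big\}>b_i
\end{equation}
occurs, and is silent otherwise. The view $\phi_i^r(z)$ consists of $\phi_i^{r-1}(z)$ and the message or silence of each in-neighbor in round $r$. Thus an agent speaks exactly when every array compatible with its view has a score above its threshold.

Let $U_r(z)$ be the set of agents that are silent in round $r$, with $U_0(z)=\cV$. Views only get finer, so $U_r(z)$ is nonincreasing in $r$.

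\begin{lemma}\label{lem_view}
If $\phi_u^{q+N}(z)=\phi_u^{q+N}(z')$, then $R=R_u(U_q(z))$ satisfies $z_R=z'_R$ and $\partial R\subseteq U_q(z)\cap U_q(z')$.
\end{lemma}
\begin{proof}
At $z$, each agent outside $U_q(z)$ sends its previous view in every round $r\geq q$. Take $j\in R$, joined to $u$ by a path of length $d\leq N-1$ as in the definition of $R$. Going backwards along this path, each view contains the view of the preceding agent one round earlier. Hence $\phi_j^{q+N-d}(z)=\phi_j^{q+N-d}(z')$, and so $\phi_j^q(z)=\phi_j^q(z')$ for all $j\in R$. These views determine $z_R$, and they record that the agents of $\partial R\subseteq U_q(z)$ are silent in round $q$.
\end{proof}

\emph{3) Restarts.} The conference raises an \emph{alarm} if
\begin{equation}\label{eq_alarm}
U_{r_N}(z)=\emptyset\quad\text{and}\quad S(z)>b(1).
\end{equation}
By Lemma \ref{lem_view} and \eqref{eq_cover}, an array with $U_{r_N}(z)=\emptyset$ is the only array compatible with the final view of any agent. Therefore every agent can decide \eqref{eq_alarm} at time $s+L$. If it holds, that instant becomes time $1$ of a new phase.

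\begin{remark}
The agents use the graph, the matrices $H_i$ and the budgets, but not $\theta$, $\theta'$ or the noise distribution. A view can be encoded by any array that produces it, which takes $O(\log^2s\log\log s)$ bits. We make no claim that \eqref{eq_event} can be evaluated efficiently.
\end{remark}

\subsection{Performance Analysis}
We begin with a constant parameter.

\begin{theorem}[Strong Consistency and Communication Rate]\label{thm_static}
For every $\theta$ and every noise distribution, almost surely
\[
x_i(t)\to\theta\quad\text{and}\quad K_i(t)=O(t^{1-\gamma_i}+\log^2t),\qquad i\in\cV.
\]
In particular, the scheme is admissible. Moreover, $\sqrt t\,(x_i(t)-\hat\theta(t))\to0$ in probability.
\end{theorem}
\begin{proof}
Consider first a phase that starts at a deterministic time and whose alarms are ignored. Let $P^{(p)}$ be the law of $\pi_p(Y(1))$, and let $F_p$ be the event that $P^{(p)}\leq c_p\tilde P_p$ on $\mathcal X_p$. Hoeffding's inequality gives $\Pro(F_p^c)\leq p^{1/4}e^{-2p^{1/3}}$. On $F_{p(s)}$, the score at time $s$ is at most
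\[
S^0_s=\max_{\ell\leq p}\ell D(\hat Q_{z,\ell}\|P^{(p)}),\qquad p=p(s).
\]
Since $p\leq\log^2s$, Lemma \ref{lem_KL} gives, for all $s$ above an absolute constant,
\begin{equation}\label{eq_tail}
\Pro\big(S_s^0>b(g)\big)\leq p(p+1)^{p^{1/4}}e^{-b(g)}\leq s^{-g}e^{-\frac12(\log s)^{2/3}}.
\end{equation}
Choose $\bar s$ above this constant, with $p(\bar s)\geq1$ and
\[
\sum_{p\geq p(\bar s)}p^{1/4}e^{-2p^{1/3}}+\sum_{s\geq\bar s}s^{-1}e^{-\frac12(\log s)^{2/3}}\leq\frac12.
\]
Then the phase ever raises an alarm with probability at most $1/2$, whatever $P$ is.

Almost surely $F_p$ holds for all large $p$. So eventually an agent with $\gamma_i>0$ speaks in the conference at time $s$ only if $S_s^0>b(\gamma_i)$. The number of such $s\leq t$ is at most
\[
t^{1-\gamma_i}\sum_{s\geq\bar s}s^{\gamma_i-1}\mathbf 1\{S_s^0>b(\gamma_i)\},
\]
and the sum has finite expectation by \eqref{eq_tail}. Each conference costs an agent at most $L$ broadcasts, and the refreshes cost $O(\log^2t)$. This proves the bound on $K_i$ for such a phase, the case $\gamma_i=0$ being trivial. The estimate \eqref{eq_estimator} converges to $\theta$ by the strong law of large numbers. It averages a deterministic subset of $(1-o(1))t$ of the first $t$ measurements, so its mean square distance from $\hat\theta(t)$ is $o(1/t)$.

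Now take the alarms into account. Whether a phase starts at time $t$ is determined by the data before $t$. Hence each phase, given the past, lasts forever with probability at least $1/2$. The last phase therefore starts at an almost surely finite time $\sigma$. The claims follow by considering each value of $\sigma$.
\end{proof}

The next definition identifies the sets of agents that are still forced to be silent $w\log\nu$ steps after the measurement law changes to $Q$.

\begin{definition}[Quiet Pairs]\label{df_quiet}
Fix $w>0$, and consider pairs $(Q,U)$ of a law on $\mathbb R^m$ and a set of agents. Every pair is $w$-quiet of order $0$. A pair $(Q,U)$ is $w$-quiet of order $k+1$ if every $u\in U$ has an \emph{alibi}, that is, a triple $(Q',U',R)$ such that $(Q',U')$ is $w$-quiet of order $k$ and
\begin{equation}\label{eq_alibi}
u\in R,\qquad\partial R\subseteq U\cap U',\qquad Q'_R=Q_R,\qquad wD(Q'\|P)<\gamma_u.
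\end{equation}
For $k\geq1$, let
\[
w_k=\sup\{w>0:\ (P',U)\text{ is $w$-quiet of order $k$ for some }U\neq\emptyset\}.
\]
The \emph{recovery constant} is
\begin{equation}\label{eq_wstar}
w^*=\max\{1/I(\cV),\ w_N\}.
\end{equation}
\end{definition}

\begin{remark}\label{rem_quiet}
An alibi is a second scenario that $u$ cannot tell from the first: the agents in $R$ see the same data, and everyone who could inform them is silent in both. It is also so likely to arise by chance that $u$ cannot afford to speak in it. The recursion checks that the silence assumed in the second scenario is itself justified.

By induction, quietness is preserved when $w$ or the order decreases, so $w_1\geq w_2\geq\cdots$. If $wD(Q\|P)<\gamma_u$ for all $u\in U$, then $(Q,U,\cV)$ is an alibi for each $u\in U$, and $(Q,U)$ is quiet of every order.
\end{remark}

There is a parallel notion inside one conference. For $z\in\Omega$, every pair $(z,U)$ is quiet of order $0$. It is quiet of order $k+1$ if every $u\in U$ has a triple $(z',U',R)$ such that $(z',U')$ is quiet of order $k$ and
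\begin{equation}\label{eq_alibi2}
u\in R,\qquad\partial R\subseteq U\cap U',\qquad z'_R=z_R,\qquad S(z')\leq b_u.
\end{equation}

\begin{lemma}\label{lem_cert}
For every $z\in\Omega$ and $0\leq k\leq N$, there is a set $U\supseteq U_{r_k}(z)$ such that $(z,U)$ is quiet of order $k$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Suppose the claim holds for some $k<N$. The $N+2$ sets $U_{r_k+j(N+1)}(z)$, $j=0,\dots,N+1$, are nested, so two consecutive ones coincide. Thus
\[
U:=U_q(z)=U_{q+N+1}(z)\supseteq U_{r_{k+1}}(z)
\]
for some $q\geq r_k$. An agent $u\in U$ is silent in round $q+N+1$. By \eqref{eq_event}, there is $z'$ with $\phi_u^{q+N}(z')=\phi_u^{q+N}(z)$ and $S(z')\leq b_u$. Lemma \ref{lem_view} gives $R\ni u$ with $z_R=z'_R$ and $\partial R\subseteq U\cap U_q(z')$. By induction, $U_q(z')\subseteq U_{r_k}(z')\subseteq U'$ for a pair $(z',U')$ that is quiet of order $k$. Hence \eqref{eq_alibi2} holds.
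\end{proof}

\begin{lemma}\label{lem_limit}
Let $0<w'<w''$. Consider a sequence of conferences with $s\to\infty$ and $\tilde P_p\to P$, and integers $\ell\leq p$ with $\ell/\log s\to w''$. Suppose that along the sequence $(z,U)$ is quiet of order $k$, the set $U$ is fixed, and $\hat Q_{z,\ell}\to Q$. Then $(Q,U)$ is $w'$-quiet of order $k$.
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Fix $u\in U$ and take triples $(z',U',R)$ as in \eqref{eq_alibi2}. Their existence forces $\gamma_u>0$. Along a subsequence, $U'$ and $R$ are fixed. By \eqref{eq_score},
\[
D(\hat Q_{z',\ell}\|\tilde P_p)\leq b_u/\ell+\log c_p\longrightarrow\gamma_u/w''.
\]
The laws $\tilde P_p$ are tight, so the inequality in part 2) of Lemma \ref{lem_KL} shows that the laws $\hat Q_{z',\ell}$ are tight. Along a further subsequence they converge to some $Q'$. Lower semicontinuity gives $w'D(Q'\|P)\leq\gamma_uw'/w''<\gamma_u$. Since $z'_R=z_R$, we have $Q'_R=Q_R$. By induction, $(Q',U')$ is $w'$-quiet of order $k-1$. So $(Q',U',R)$ is an alibi for $u$.
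\end{proof}

\begin{theorem}[Recovery Time]\label{thm_upper}
For every noise distribution, all $\theta\neq\theta'$ and every $w>w^*$, the scheme satisfies
\[
\lim_{\nu\to\infty}\Pro_{\nu,P'}\Big(\max_{i\in\cV}\tau_i\leq w\log\nu\Big)=1.
\]
\end{theorem}
\begin{proof}
Choose $w^*<w'<w''<w$, and put $\ell=\lfloor w''\log\nu\rfloor$. The phase in progress at time $\nu$ started after time $a$ with probability at most $\Pro(\sigma>a)$, which is small for large $a$, uniformly in $\nu$. We therefore fix the starting time of this phase and ignore its alarms. Consider its first conference that begins at least $\ell$ steps after the jump. We show that this conference raises an alarm with probability tending to one.

For large $\nu$ we have $\ell\leq p$, and $\ell/\log s\to w''$. The first $\ell$ entries of $z$ are quantized samples from $P'$. All but at most one of the $p$ refresh samples precede the jump, because the gaps between refreshes are now of order $\nu/\log\nu$. By the law of large numbers, $\hat Q_{z,\ell}\to P'$ and $\tilde P_p\to P$ in probability.

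It thus suffices to find $\delta>0$ such that, for all large $\nu$, an alarm occurs whenever both laws are within Prokhorov distance $\delta$ of their limits. If there is no such $\delta$, there is a deterministic sequence of conferences without alarm along which $\nu\to\infty$ and both laws converge. Lower semicontinuity gives
\[
\liminf S(z)/\log s\geq w''I(\cV)>1,
\]
so eventually $S(z)>b(1)$. By \eqref{eq_alarm}, $U_{r_N}(z)\neq\emptyset$. Lemma \ref{lem_cert} gives a nonempty $U$, fixed along a subsequence, such that $(z,U)$ is quiet of order $N$. Lemma \ref{lem_limit} then yields $w'\leq w_N$, a contradiction.

Hence, with probability tending to one, a new phase starts in $(\nu,\nu+\ell+2L]$. From the first restart after $\nu$, the scheme is a fresh copy run on i.i.d. data with law $P_{\theta'}$. By Theorem \ref{thm_static}, all its estimates stay within $\varepsilon$ of $\theta'$ after a finite random time, whose law does not depend on $\nu$. Since $w\log\nu-\ell\to\infty$, the theorem follows.
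\end{proof}

\subsection{Optimality Among All Protocols}
Fix an admissible protocol and $w>0$. For an integer $T$ and $T<\nu\leq2T$, put
\[
\ell=\lfloor w\log2T\rfloor+N,\qquad W_\nu=\{\nu+1,\dots,\nu+\ell\}.
\]
We call events $B_\nu$ \emph{negligible under} $Q$ if $\frac1T\sum_{\nu=T+1}^{2T}\Pro_{\nu,Q}(B_\nu)\to0$ as $T\to\infty$.

\begin{lemma}\label{lem_change}
Let $A_t$ be events determined by the seed and the data up to time $t$, and let $C(t)=\sum_{s\leq t}\mathbf 1_{A_s}$. Suppose that $C(t)\leq t^{1-g+o(1)}$ holds $\Pro$-almost surely, where $g\in[0,1]$. If $wD(Q\|P)<g$, then the events $B_\nu=\bigcup_{t\in W_\nu}A_t$ are negligible under $Q$.
\end{lemma}
\begin{proof}
Put $d=wD(Q\|P)$ and choose $\delta>0$ with $d+2\delta<g$. The event $E_\nu=\{C(\nu)\leq T^{1-g+\delta}\}$ does not involve data after $\nu$. Hence
\[
\Pro_{\nu,Q}(E_\nu^c)\leq\Pro\big(C(2T)>T^{1-g+\delta}\big)\to0.
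\]
On $B_\nu\cap E_\nu$, the window $W_\nu$ contains one of the first $2T^{1-g+\delta}$ times at which $A_t$ occurs. Each time lies in at most $\ell$ windows, so $\sum_\nu\Pro(B_\nu\cap E_\nu)\leq2\ell T^{1-g+\delta}$.

By the law of large numbers, the likelihood ratio $\prod_{t\in W_\nu}\frac{dQ}{dP}(Y(t))$ is at most $T^{d+\delta}$ with $\Pro_{\nu,Q}$-probability tending to one, uniformly in $\nu$. Changing measure on this event gives
\[
\frac1T\sum_\nu\Pro_{\nu,Q}(B_\nu)\leq o(1)+2\ell\,T^{d+2\delta-g}\to0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_silent}
If $(Q,U)$ is $w$-quiet of order $N$, then the event that some agent of $U$ transmits during $W_\nu$ is negligible under $Q$.
\end{lemma}
\begin{proof}
Let $\kappa(Q)\leq N$ be the number of agents $j$ with $\gamma_j\leq wD(Q\|P)$. We prove the conclusion for every pair that is quiet of order $k\geq\kappa(Q)$, by induction on $k$. Transmissions of agents with $\gamma_u>wD(Q\|P)$ are negligible by Lemma \ref{lem_change}. This settles $k=0$.

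Let $k\geq1$, and let $u\in U$ satisfy $\gamma_u\leq wD(Q\|P)$. Its alibi $(Q',U',R)$ has $wD(Q'\|P)<\gamma_u$, so $\kappa(Q')\leq\kappa(Q)-1\leq k-1$. By induction and Lemma \ref{lem_change}, transmissions of $U'\cup\{u\}$ during $W_\nu$ are negligible under $Q'$.

Define a \emph{muted run} in which the agents of $R$ follow the protocol with their true measurements and the true history up to time $\nu$, but all broadcasts of $\partial R$ after time $\nu$ are replaced by silence. Let $E^u_\nu$ be the event that $u$ transmits during $W_\nu$ in the muted run. This event depends on the data after time $\nu$ only through the measurements of $R$. Since $Q_R=Q'_R$,
\begin{equation}\label{eq_transfer}
\Pro_{\nu,Q}(E_\nu^u)=\Pro_{\nu,Q'}(E_\nu^u).
\end{equation}

Messages take one step to arrive. So the muted and true runs agree on $R$ up to and including the first time after $\nu$ at which an agent of $\partial R$ transmits. This has two consequences. First, since $\partial R\subseteq U'$, on $E_\nu^u$ some agent of $U'\cup\{u\}$ transmits during $W_\nu$ in the true run. Hence $E_\nu^u$ is negligible under $Q'$, and by \eqref{eq_transfer} also under $Q$. Second, since $\partial R\subseteq U$, the event $E_\nu^u$ occurs whenever $u$ is among the first agents of $U$ to transmit during $W_\nu$. A union bound over $u\in U$ completes the induction.
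\end{proof}

\begin{theorem}[Fundamental Limit]\label{thm_lower}
For every admissible protocol and every $0<w<w^*$,
\[
\lim_{T\to\infty}\frac1T\sum_{\nu=T+1}^{2T}\Pro_{\nu,P'}\Big(\min_{i\in\cV}\tau_i\leq w\log\nu\Big)=0.
\]
This holds even if the protocol is designed with knowledge of $\theta$, $\theta'$ and the noise distribution.
\end{theorem}
\begin{proof}
Put $\eta=\norm{\theta'-\theta}-\varepsilon>0$ and $A_t=\{\max_i\norm{x_i(t)-\theta}\geq\eta\}$. By strong consistency, $\Pro$-almost surely only finitely many $A_t$ occur. If some $\tau_i\leq w\log\nu$, then $A_{t_\nu}$ occurs, where $t_\nu=\nu+\lfloor w\log2T\rfloor+1$. So it suffices to show that $A_{t_\nu}$ is negligible under $P'$. If $wI(\cV)<1$, this follows from Lemma \ref{lem_change} with $g=1$.

Otherwise $w<w_N$, and $(P',U)$ is $w$-quiet of order $N$ for some $U\neq\emptyset$. Add the following marked messages to the protocol, leaving its other actions unchanged. An agent with $\norm{x_i(t)-\theta}\geq\eta$ broadcasts a flag stamped $t$, and every agent forwards each stamp once, as soon as it receives it. Under $\Pro$ this adds finitely many broadcasts, so the new protocol is admissible. On $A_{t_\nu}$, every agent transmits during $\{t_\nu,\dots,t_\nu+N-1\}\subseteq W_\nu$. Lemma \ref{lem_silent}, applied to the new protocol, finishes the proof.
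\end{proof}

Theorems \ref{thm_static}--\ref{thm_lower} show that the optimal recovery time is $(w^*+o(1))\log\nu$. The average over $\nu$ is needed, because a protocol may communicate fully on a sparse set of windows. Without budgets ($\gamma_i\equiv0$), the constant takes its centralized value $1/I(\cV)$.

\begin{remark}\label{rem_time}
Time-triggered protocols can be exponentially slower. Suppose that the transmission times of an admissible protocol depend only on the seed, that $H_i\theta'=H_i\theta$, and that $\gamma_j>g>0$ for all in-neighbors $j$ of $i$. For all but a vanishing fraction of $\nu\in(T,2T]$, no in-neighbor transmits in the $\lceil(2T)^g\rceil$ steps after $\nu$. For those $\nu$, given the seed, the estimate of agent $i$ at the end of this period has the same law with and without the jump. By strong consistency, the event $\{\tau_i\leq\nu^g\}$ is negligible under $P'$.
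\end{remark}

\subsection{Structure of the Recovery Constant}
The first level of the recursion accounts for relayed data but draws no inference from silence. It has a closed form.

\begin{theorem}[Cut Formula]\label{thm_cut}
We have
\begin{equation}\label{eq_cut}
w_N\leq w_1=\max_{\emptyset\neq U\subseteq\cV}\ \min_{u\in U}\ \frac{\gamma_u}{I(R_u(U))}<\infty.
\end{equation}
If the noises of different agents are independent, then $w_N=w_1$. If all $\gamma_i$ equal $\gamma$, then $w_N=w_1=\gamma/\max_jI(\{j\})$.
\end{theorem}
\begin{proof}
The minimum of $D(Q'\|P)$ subject to $Q'_R=P'_R$ is $I(R)$. When finite, it is attained by $dQ'/dP=dP'_R/dP_R$. At order $1$ we may take $U'=\cV$, and the best choice of $R$ is $R_u(U)$. So $(P',U)$ is $w$-quiet of order $1$ if and only if
\begin{equation}\label{eq_order1}
wI(R_u(U))<\gamma_u\quad\text{for all }u\in U.
\end{equation}
This gives the formula. By \eqref{eq_cover}, $w_1\leq\max_i\gamma_i/\max_jI(\{j\})$, which is finite because $H_j\theta'\neq H_j\theta$ for some $j$.

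Suppose that the noises are independent and \eqref{eq_order1} holds. For $A\subseteq\cV$, let $Q^A$ be the product law with marginals $P'_j$ for $j\in A$ and $P_j$ for $j\notin A$. All pairs $(Q^A,U)$ are quiet of every order, by induction on the order: agent $u$ has the alibi $(Q^{A\cap R},U,R)$ with $R=R_u(U)$. Taking $A=\cV$ gives $w_N=w_1$.

Suppose that the exponents are equal and $w\max_jI(\{j\})<\gamma$. For each $u$, take the above minimizer $Q'$ for $R=\{u\}$. By Remark \ref{rem_quiet}, $(Q',\cV)$ is quiet of every order. Hence so is $(P',\cV)$.
\end{proof}

The maximum in \eqref{eq_cut} can be found greedily. Start from $U=\cV$, repeatedly delete an agent with the smallest ratio, and return the largest of these smallest ratios. This is correct because ratios can only decrease as $U$ shrinks, so the first member of an optimal set to be deleted has ratio at least $w_1$.

Dependent noises behave differently, already in the Gaussian case. There, let $J(\mu)=\frac12\mu^T\Sigma^+\mu$ for $\mu$ in the range of $\Sigma$, where $\Sigma^+$ is the pseudoinverse, and $J(\mu)=\infty$ otherwise. Let $P^\mu$ be the translate of $P$ by $\mu$, so that $D(P^\mu\|P)=J(\mu)$. A law $Q$ with $D(Q\|P)<\infty$ has the same mean as some $P^\mu$, and then $D(Q\|P)=D(Q\|P^\mu)+J(\mu)$. Replacing every law by this translate preserves \eqref{eq_alibi}. So for Gaussian noise we may identify laws with shifts $\mu\in\mathbb R^m$ in Definition \ref{df_quiet}.

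\begin{theorem}[Value of Silence]\label{thm_silence}
The following hold for Gaussian noise, a scalar parameter and $\theta'-\theta=1$.

1) For every strongly connected graph and all positive exponents that are not all equal, there is a measurement model with $w^*<w_1$.

2) For all $N\geq2$ and $M\geq1$, there are exponents and a measurement model on the complete graph with $w^*\leq2N^2$ and $w_{N-1}\geq2M^2$.

3) Given the graph and rational $H_i$, $\Sigma$, $\gamma_i$ and $w$, it is NP-hard to decide whether $w^*\geq w$.
\end{theorem}
\begin{proof}
Write $c=\sqrt{2/w}$.

1) By strong connectivity there is an edge $j\to i$ with $\gamma_j<\gamma_i$. Let $H_i=1$ and $H_l=0$ for $l\neq i$. Let $v_i=v_j+\delta\xi$, where $\delta>0$ and the variables $\xi$ and $v_l$, $l\neq i$, are independent standard Gaussians. Taking $U=\cV$ in \eqref{eq_cut} gives $w_1\geq2\gamma_i$.

Suppose that $(e_i,U)$ is $w$-quiet of order $2$ with $U\neq\emptyset$. By \eqref{eq_cover}, some $u\in U$ has an alibi $(\mu',U',R)$ with $i\in R$. Then $\mu'_i=1$, and $wJ(\mu')<1$ gives $|1-\mu'_j|\leq c\delta$. If $j\in R$, then $\mu'_j=0$. Otherwise $j\in\partial R\subseteq U'$, and the alibi of $j$ gives $|\mu'_j|\leq c\sqrt{\gamma_j}$. In both cases $1\leq c(\delta+\sqrt{\gamma_j})$. Since $1/I(\cV)=2\delta^2$, we get $w^*\leq2(\delta+\sqrt{\gamma_j})^2$, which is below $2\gamma_i$ for small $\delta$.

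2) Let $H_1=1$ and $H_j=0$ for $j>1$. Let $\gamma_j=M^{-2(j-1)}$ and $v_j=\sum_{l\geq j}M^{l-1}\xi_l$, with independent standard Gaussians $\xi_l$. With the convention $\mu_{N+1}=0$,
\[
J(\mu)=\frac12\sum_{j=1}^N\gamma_j(\mu_j-\mu_{j+1})^2.
\]
The true shift is $e_1$, and $1/I(\cV)=2$.

Let $w<2M^2$ and $\mu^{(j)}=e_1+\dots+e_j$. We show by downward induction that $(\mu^{(j)},\cV)$ is quiet of order $N-j$, which is trivial for $j=N$. For $j<N$ we have $wJ(\mu^{(j+1)})<\gamma_j$. So each $u\leq j$ has the alibi $(\mu^{(j+1)},\cV,\{u\})$, and each $u>j$ has the alibi $(0,\cV,\{u\})$. Taking $j=1$ gives $w_{N-1}\geq2M^2$.

Now let $w$ be arbitrary. Any alibi $\mu'$ of agent $j$ has $wJ(\mu')<\gamma_j$, and therefore
\begin{equation}\label{eq_steps}
|\mu'_l-\mu'_{l+1}|\leq c\quad\text{for all }l\leq j.
\end{equation}
We claim that if $(\mu,U)$ is quiet of order $N-j+1$ and $j\in U$, then $|\mu_j-\mu_l|\leq(l-j)c$ for some $l\in\{j+1,\dots,N+1\}$. We use downward induction on $j$. Take an alibi $(\mu',U',R)$ of $j$, and let $l>j$ be the largest index with $|\mu'_j-\mu'_l|\leq(l-j)c$. It exists by \eqref{eq_steps}. If $l\leq N$ and $l\notin R$, then $l\in\partial R\subseteq U'$, and the claim for agent $l$ in $(\mu',U')$ produces a larger index. Hence $l\in R$ or $l=N+1$. So $\mu'_j-\mu'_l=\mu_j-\mu_l$, and the claim follows.

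Let $(e_1,U)$ be quiet of order $N$ with $U\neq\emptyset$. If $1\in U$, the claim gives $1\leq Nc$. If $1\notin U$, an alibi of any $u\in U$ has $1\in R$, so \eqref{eq_steps} gives $1=|\mu'_1-\mu'_u|\leq Nc$. Thus $w_N\leq2N^2$.

3) We reduce from \textsc{Partition}, the NP-complete problem of deciding whether positive integers $\alpha_1,\dots,\alpha_d$ admit signs with $\sum_l\pm\alpha_l=0$ \cite{Karp}. Take agents $0$, $a_l$ and $u_l$, with edges $0\to a_l\to u_l\to0$ for $l=1,\dots,d$. The agents $a_l$ and $u_l$ observe only independent standard Gaussian noises, which form a vector $\xi$. Agent $0$ observes $h\theta+B\xi\in\mathbb R^{d+1}$, where $B\zeta=h$ is the system
\begin{equation}\label{eq_system}
4\zeta_{a_l}+3\zeta_{u_l}=10\quad(1\leq l\leq d),\qquad\sum_l\alpha_l\zeta_{a_l}=\frac{13}{10}\sum_l\alpha_l.
\end{equation}
Put $g=1/(6d)$, $\gamma_0=1$, $\gamma_{a_l}=g$ and $\gamma_{u_l}=4g$. The shifts of finite cost have the form $(B\zeta,\zeta)$, with $J=\norm{\zeta}^2/2$, and we denote them by $\zeta$. The true shift $(h,0)$ has infinite cost, so $w^*=w_N$. A partition exists if and only if \eqref{eq_system} has a solution with
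\begin{equation}\label{eq_two}
(\zeta_{a_l},\zeta_{u_l})\in\{(1,2),\ (8/5,6/5)\}\quad\text{for all }l.
\end{equation}
We show that this is equivalent to $w^*\geq2g$.

Let $\zeta$ be such a solution and $w<2g$. Let $U'$ consist of agent $0$, all $u_l$, and those $a_l$ with $\zeta_{a_l}=1$. Let $\zeta^A$ equal $\zeta$ on $A$ and zero elsewhere. All pairs $(\zeta^A,U')$ are quiet of every order, by induction. Indeed, agent $0$ has the alibi $(\zeta^A,U',\cV)$, because $\norm\zeta^2\leq5d$. Any other $u\in U'$ has the alibi $(\zeta^{A\cap R},U',R)$ with $R=R_u(U')$, because $0\notin R$ and $\norm{\zeta_R}^2=\gamma_u/g$. It follows that $((h,0),\cV)$ is quiet of every order: agent $0$ has the alibi $(\zeta,U',\{0\})$, and any other $u$ has the alibi $(0,\cV,\{u\})$. Hence $w^*\geq2g$.

Conversely, let $w^*\geq2g$ and $w=2g/\lambda^2$ with $1<\lambda<2$. Some nonempty set is $w$-quiet of order $N$ at the true shift. By \eqref{eq_cover}, one of its members has an alibi $(\zeta,U',R)$ with $0\in R$, so $\zeta$ solves \eqref{eq_system}. Note that $a_l\in U'$ implies $|\zeta_{a_l}|<\lambda$. If $u_l\in R$, then $\zeta_{u_l}=0$ and $\zeta_{a_l}=5/2$. This forces $a_l\in\partial R\subseteq U'$, which is impossible. Hence $u_l\in\partial R\subseteq U'$ for every $l$. The set in the alibi of $u_l$ either contains $a_l$ or has $a_l$ on its boundary. Accordingly,
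\[
\zeta_{a_l}^2+\zeta_{u_l}^2<4\lambda^2,\qquad\text{or}\qquad|\zeta_{a_l}|<\lambda\ \text{ and }\ |\zeta_{u_l}|<2\lambda.
\]
Let $\lambda\downarrow1$ and take a limit point of the vectors $\zeta$. The line $4x+3y=10$ meets the disc $x^2+y^2\leq4$ only at $(8/5,6/5)$, and the rectangle $|x|\leq1$, $|y|\leq2$ only at $(1,2)$. So the limit satisfies \eqref{eq_system} and \eqref{eq_two}.
\end{proof}

\section{Numerical Example}
In this section, we evaluate the recovery constant for the network of \cite{HLWJ}. The values come from the formulas above, not from simulation. Four agents form an undirected ring in the order $1,2,3,4$, with
\[
H_1=[1,0],\quad H_2=[0,1],\quad H_3=[1,1],\quad H_4=[1,2].
\]
The noises are independent and Gaussian with variance $0.01$. For a jump $\Delta=\theta'-\theta$, we have $I(R)=50\sum_{j\in R}(H_j\Delta)^2$.

Suppose first that all agents have the same exponent $\gamma$. The set $\{\Delta:\max_j|H_j\Delta|\leq1\}$ has vertices $\pm[1,0]^T$ and $\pm[1,-1]^T$, and $\sum_j(H_j\Delta)^2=3$ at each of them. By Theorem \ref{thm_cut}, the network recovers from every jump with the centralized constant if and only if $\gamma\leq1/3$. The critical budget is thus $t^{2/3+o(1)}$ transmissions per agent.

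Next, take $\Delta=[0.1,0]^T$. The agents have informations $(0.5,0,0.5,0.5)$, and the centralized constant is $2/3$. Formulas \eqref{eq_wstar} and \eqref{eq_cut} give the following values.
\begin{center}
\begin{tabular}{c|c}
$(\gamma_1,\gamma_2,\gamma_3,\gamma_4)$ & $w^*$\\ \hline
$(1/3,\ 1/3,\ 1/3,\ 1/3)$ & $2/3$\\
$(1/3,\ 1,\ 1,\ 2/3)$ & $2/3$\\
$(1/3,\ 1,\ 2/3,\ 1)$ & $1$\\
$(1,\ 1,\ 1,\ 1)$ & $2$
\end{tabular}
\end{center}
In the second row, two agents transmit only $O(\log^2t)$ times, and the constant is still the centralized one. The third row exchanges the budgets of agents $3$ and $4$, which have the same information. Recovery becomes slower because agent $3$ does not hear agent $1$, and the maximizing set is $U=\{2,3,4\}$. In every row, Remark \ref{rem_time} shows that a time-triggered protocol needs polynomially many steps at agent $2$.

\section{Conclusion}
In this paper, the recovery time of strongly consistent distributed estimators was characterized to first order, for every strongly connected network, every vector of polynomial communication budgets and arbitrary spatial dependence of the noises. One triggering rule attains the limit for all jumps and noise distributions. For independent noises the limit is a cut formula. For dependent noises it can require inference from silence nested as deeply as the number of agents, and it is NP-hard to compute. The scheme relies on synchronous, reliable links and on knowledge of the graph, and the limit without these conditions remains open.

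\end{document}
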